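\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\rR}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}

\begin{document}
\title{Transient Poisson-Nernst-Planck equations\\ in a highly charged domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Poisson-Nernst-Planck equations for one ionic species describe the relaxation of a charge injected into a cellular microdomain. We consider a smooth bounded domain in three dimensions, convex or not, whose boundary is connected, impermeable and uniformly charged. For a large total charge $\lambda$ and a fixed square-integrable initial profile that is positive almost everywhere, we prove that the voltage drop from an interior point $x$ to the boundary is $(1+o(1))(\tau(x)/t+2\log\lambda)$, uniformly for $t\ge\lambda^{-1}\log^{27}\lambda$. Here $\tau(x)$ is the mean first passage time of an uncharged Brownian particle to the boundary. The positivity assumption cannot be dropped. Without it, we prove that in the same range of times the excess free energy is at most $Ct^{-2}e^{-ct}$, with constants independent of the charge and of the initial data. The power $t^{-2}$ is sharp.
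\end{abstract}

\section{Introduction}
The Poisson-Nernst-Planck (PNP) equations are used to compute the voltage in compartments, such as the head of a dendritic spine, whose shape is far from that of a cable \cite{HY}. Schuss, Cartailler and Holcman \cite{SCH,CSH1} studied a single ionic species in a ball. In their steady state a large charge $\lambda$ collects in a thin boundary layer and produces a logarithmic voltage drop. They left two questions open: the evolution of the voltage in time, and the influence of the geometry of the head, especially when it is not convex. Later work treated steady states in other shapes or with several species \cite{CSH2,CH1,PBH}, and simulated transients \cite{CH2}.

We answer both questions to leading order, for a closed head and a large charge. Let $\Omega\subset\rR^3$ be smooth and bounded, with connected boundary, and let the initial profile be fixed, square-integrable and positive almost everywhere. We show that the voltage drop from an interior point to the boundary is
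\begin{equation}\label{law}
V(x,t)=(1+o(1))\left(\frac{\tau(x)}{t}+2\log\lambda\right)
\quad\mbox{for}\ t\ge\frac{\log^{27}\lambda}{\lambda},
\end{equation}
where $\tau$ is the mean first passage time (MFPT) of free Brownian motion to the boundary. The transient term depends neither on the amount of charge nor on its initial profile. The proof rests on a bound for the free energy that is uniform in the charge and in the initial data, positive or not.

Convergence of PNP solutions to equilibrium is classical when the charge is fixed \cite{BHN,BD}. Stability of thin boundary layers has been proved for electroneutral mixtures, near equilibrium or under a priori bounds on the concentrations \cite{HL,Two}. Here the solution starts arbitrarily far from equilibrium, and the steady density ranges from order $1$ to order $\lambda^2$. The closest results concern Coulomb repulsion without diffusion. In the whole space the density is at most $1/t$ and approaches a uniform expanding ball \cite{LZ,BLL,SV}. A planar model in which mass collects on the boundary was constructed in \cite{AS}, and relaxation to a bounded background on the torus is studied in \cite{CCCF}. In our problem the bound $1/t$ fails near the boundary. The layer there holds almost all the charge, so small relative defects in it could dominate the voltage. The main task is to show that the layer acts as a conductor and returns no charge to the bulk at leading order.

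Section \ref{s:model} contains the model and the theorems. We prove the uniform bound in section \ref{s:relax} and the law \eqref{law} in section \ref{s:mfpt}. Section \ref{s:phys} gives physical consequences and examines the assumptions. Three auxiliary estimates are proved in the appendix.

\section{PNP equations in a bounded domain}\label{s:model}
Throughout, $\Omega\subset\rR^3$ is a bounded domain with a connected $C^\infty$ boundary $\Gamma$ and outer normal $n$. It contains $N$ ions of charge $q$ and diffusion coefficient $D$. We measure lengths in a unit $R_0$, time in the unit $R_0^2/D$ and the potential in the unit $k_BT/q$, and set
\[
\lambda=\frac{q^2N}{\eps\eps_0k_BTR_0},\qquad \sigma=\frac{\lambda}{|\Gamma|}.
\]
The charge density $\rho$ and the potential $u$ of the model \cite{SCH,CSH2} satisfy
\begin{align}
\p_t\rho=\nabla\cdot(\nabla\rho+\rho\nabla u),\qquad -\Delta u&=\rho&&\mbox{in}\ \Omega,\label{pnp}\\
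\p_n\rho+\rho\,\p_nu=0,\qquad \p_nu&=-\sigma&&\mbox{on}\ \Gamma.\label{bc}
\end{align}
The initial density $\rho_0\in L^2(\Omega)$ is nonnegative, with $\int\rho_0=\lambda$. There is a unique global solution $\rho\in C([0,\infty);L^2)$, smooth and positive for $t>0$. Indeed, the local theory is standard (see \cite{BHN}), and identity \eqref{convex} below with $\Phi=\rho^2$, together with the trace inequality, excludes blow-up. The voltage drop is
\[
V(x,t)=u(x,t)-\frac1{|\Gamma|}\int_\Gamma u(\cdot,t)\,dS .
\]
The MFPT $\tau$ and the torsional rigidity $\cT$ are defined by
\[
-\Delta\tau=1\ \mbox{in}\ \Omega,\qquad\tau=0\ \mbox{on}\ \Gamma,\qquad \cT=\int\tau=\int|\nabla\tau|^2 .
\]

Integrals and norms are over $\Omega$ unless otherwise indicated. The positive constants $c,C$ depend only on $\Omega$, and we always assume that $\lambda\ge\lambda_0(\Omega)$ is large. In a collar of width $2d_0$ we write $x=p-zn(p)$ with $p\in\Gamma$, so that $dx=J\,dS\,dz$ with $J=1+O(z)$ and $\frac12\le J\le2$. We fix a smooth function $d$ that equals $z$ in this collar and is at least $2d_0$ outside it.

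\subsection{The steady-state solution}
The steady state is $\rho_*=e^{v}$, $u_*=-v$, where
\begin{equation}\label{steady}
\Delta v=e^v\ \mbox{in}\ \Omega,\qquad \p_nv=\sigma\ \mbox{on}\ \Gamma .
\end{equation}
Its boundary layer has the classical Gouy-Chapman profile, of width $\ell=2/\sigma$. We use this fact in the following form (see appendix \ref{a:steady}), where $\delta=d+\ell$.

\begin{lemma}\label{l:steady}
The function $y=v-\log(2/\delta^2)$ satisfies $|y|\le C\delta$ and $|\nabla y|\le C$. In particular,
\[
c\delta^{-2}\le\rho_*\le C\delta^{-2},\qquad|\nabla v|^2\le3\rho_*+C .
\]
\end{lemma}
Thus the steady drop is $V_*(x)=2\log\lambda+O(1)$ on compact subsets of $\Omega$.

\subsection{The transient laws}
We compare the solution with the steady state by setting
\[
f=\frac{\rho}{\rho_*},\qquad g=\rho-\rho_*,\qquad w=V-V_*,\qquad b=\nabla\log f+\nabla w .
\]
Then $w$ has zero mean on $\Gamma$ and
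\begin{equation}\label{rel}
\p_t\rho=\nabla\cdot(\rho b),\quad-\Delta w=g\ \ \mbox{in}\ \Omega,\qquad b\cdot n=\p_nw=0\ \ \mbox{on}\ \Gamma .
\end{equation}
The excess free energy is
\[
H=\int\rho_*(f\log f-f+1)+\frac E2,\qquad E=\int|\nabla w|^2 .
\]

\begin{theorem}\label{t:bound}
Let $t_\lambda=\lambda^{-1}\log^{26}\lambda$. For every $\lambda\ge\lambda_0(\Omega)$ and every initial density $\rho_0$ as above,
\begin{align}
H(t)&\le Ct^{-2}e^{-ct}\log^6(2+1/t)&&\mbox{for}\ t>0,\label{b1}\\
H(t)&\le Ct^{-2}e^{-ct}&&\mbox{for}\ t\ge t_\lambda.\label{b2}
\end{align}
For $t\ge t_\lambda$ we also have $|V-V_*|\le C(\Omega,\Omega')\,t^{-1}e^{-ct}$ on every $\Omega'\Subset\Omega$.
\end{theorem}

\begin{theorem}\label{t:law}
Consider solutions with charges $\lambda_j\to\infty$ and initial densities $\rho_{0,j}$, and times $t_j\to0$ with $t_j/t_{\lambda_j}\to\infty$. Assume that
\begin{equation}\label{spread}
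|\{x\in\Omega:\ t_j\rho_{0,j}(x)<M\}|\to0\quad\mbox{for every}\ M>0 .
\end{equation}
Then $t_jw(\cdot,t_j)\to\tau$ in $H^1(\Omega)$ and uniformly on compact subsets of $\Omega$. Moreover,
\[
t_j\rho(\cdot,t_j)\to1\ \mbox{in}\ L^1_{loc}(\Omega),\qquad t_j^2H(t_j)\to\frac{\cT}2 .
\]
\end{theorem}

\begin{corollary}\label{c:law}
Let $\rho_0=\lambda\theta$, where $\theta\in L^2(\Omega)$ is a fixed probability density that is positive almost everywhere. Then \eqref{law} holds as $\lambda\to\infty$, uniformly for $x$ in compact subsets of $\Omega$ and $t\ge\lambda^{-1}\log^{27}\lambda$.
\end{corollary}
\begin{proof}
It suffices to consider sequences $(\lambda_j,t_j)$ for which either $t_j\to0$ or $\inf t_j>0$. In the first case $\lambda_jt_j\to\infty$ gives \eqref{spread}, so $w=(\tau+o(1))/t_j$. In the second case $w=O(1)$ by Theorem \ref{t:bound}. In both cases we add $V_*=2\log\lambda+O(1)$.
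\end{proof}

\subsection{Two identities}
Integration by parts in \eqref{rel} gives
\begin{equation}\label{diss}
\frac{dH}{dt}=-\cD,\qquad \cD=\int\rho|b|^2 .
\end{equation}
The second identity does not contain the potential. For a convex $\Phi(\rho)$ with Lipschitz derivative, and $\Psi=\Phi-\rho\Phi'$, equations \eqref{pnp}-\eqref{bc} give
\begin{equation}\label{convex}
\frac d{dt}\int\Phi+\int\Phi''|\nabla\rho|^2=\int\nabla\Psi\cdot\nabla u=\int\rho\Psi-\sigma\int_\Gamma\Psi .
\end{equation}
Take $\Phi=(1-(t+t_0)\rho)_+^2$ with $t_0>0$. Its explicit dependence on $t$ adds $\int\p_t\Phi$ to the right side. Since $\Psi\ge0$ and $\rho\Psi+\p_t\Phi=-\rho\Phi\le0$, we obtain
\begin{equation}\label{lower}
\int(1-(t+t_0)\rho)_+^2\le|\{\rho_0<1/t_0\}| .
\end{equation}

\section{Relaxation of an arbitrary initial charge}\label{s:relax}
A bound $H\le C/t^2$ would follow from an inequality of the type $H\le C\cD^{2/3}$. We prove such an inequality with $\cD$ enlarged by a second dissipation, that of the charge in excess of $\rho_*$.

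\subsection{The excess charge}
Write $g=g_+-g_-$, with $g_\pm\ge0$ the positive and negative parts, and define
\[
Y=\frac12\int\frac{g_+^2}{\rho_*},\qquad
Z=\int\Big(g_+^2+\frac{g_+^3}{2\rho_*}\Big)+\int_{f>1}\rho_*|\nabla f|^2 .
\]
H\"older's inequality and $\rho_*\ge c$ give $Y\le CZ^{2/3}$.

\begin{lemma}\label{l:excess}
$dY/dt+cZ\le C(\cD+1)$.
\end{lemma}
\begin{proof}
Let $A=\frac12(f^2-1)_+$. By \eqref{rel}, $dY/dt=-\int\rho_*b\cdot\nabla A$. Multiplying Poisson's equation by $\rho_*A$, we find
\[
\int g\rho_*A=\int\rho_*\Big(b-\frac{\nabla f}f\Big)\cdot(\nabla A+A\nabla v).
\]
Since $g\rho_*A=g_+^2+g_+^3/(2\rho_*)$, the two identities combine into
\[
\frac{dY}{dt}+Z=\int\rho_*A\,b\cdot\nabla v-\int\frac{\rho_*A}f\nabla f\cdot\nabla v .
\]
We have $\rho_*A\le fg_+$. By Lemma \ref{l:steady}, the first term on the right is at most
\[
C\cD^{1/2}\Big(\int fg_+^2\Big)^{1/2}\le C(\cD Z)^{1/2},
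\]
and the second is at most
\[
\int g_+|\nabla f||\nabla v|\le\frac78\int_{f>1}\rho_*|\nabla f|^2+\frac27\int g_+^2\frac{|\nabla v|^2}{\rho_*}\le\frac78Z+CY .
\]
The lemma follows from $Y\le CZ^{2/3}$ and Young's inequality.
\end{proof}

We set
\[
P=\big((3+1/d_0)^3+\cD+Z\big)^{1/3},\qquad L=\log P\ge1 .
\]
By \eqref{diss} and Lemma \ref{l:excess}, for a small fixed $c_1>0$ the functional $\cF=H+c_1Y$ satisfies
\begin{equation}\label{ode}
\frac{d\cF}{dt}\le-cP^3+C .
\end{equation}
It remains to bound $\cF$ in terms of $P$ at a fixed time. Because $\nabla w=b-\nabla f/f$, $g_+\le\rho$ and $g_+/f^2\le\rho_*$, we have
\begin{equation}\label{basic}
\int\big(g_+^2+d^2g_+^3+g_+|\nabla w|^2\big)\le CP^3,\qquad Y\le CP^2 .
\end{equation}
We project the excess and the deficit of charge on $\Gamma$:
\[
\nu_\pm(p)=\int_0^{d_0}g_\pm J\,dz+\frac1{|\Gamma|}\int_{d>d_0}g_\pm,\qquad m=\int_\Gamma\nu_+=\int_\Gamma\nu_- .
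\]
The two integrals agree because $\int g=0$. We claim that
\begin{equation}\label{column}
\nu_-\le C\sigma,\qquad m+\|\nu_+\|_{L^2(\Gamma)}\le CPL .
\end{equation}
The first bound follows from $g_-\le\rho_*$. The second follows from \eqref{basic} and from H\"older's inequality on either side of $z=P^{-2}$, which gives
\[
\int_0^{d_0}g_+\,dz\le\frac1P\Big(\int_0^{d_0}g_+^2\,dz\Big)^{1/2}+CL^{2/3}\Big(\int_0^{d_0}z^2g_+^3\,dz\Big)^{1/3}.
\]
Using H\"older's inequality for $g_+$, and $d^2g_-\le C$, we also get for every $\eta>0$
\begin{equation}\label{tail}
\|d\,g\|_{L^2(d<\eta)}\le C\eta^{1/2}P+C(PL)^{1/2},\qquad\|d\,g\|_2\le CP .
\end{equation}
Finally, $f\log f-f+1\le(1-f)_++(f-1)_+^{3/2}$, so that
\begin{equation}\label{entropy}
0\le H-E/2\le m+(2mY)^{1/2}\le CP^{3/2}L .
\end{equation}
Thus only the electrostatic energy $E$ is left to estimate.

\subsection{The potential on the boundary}
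The layer may have empty patches, so $\cD$ does not control the tangential field directly. We use instead the balance of tangential forces, writing the nonlinear term as the divergence of the Maxwell stress. This device is familiar from the modulated energy method \cite{Serfaty}.

\begin{lemma}\label{l:equi}
If $PL\le\sigma$, there is a number $w_0$ such that, for all $K\ge1$,
\[
|\{p\in\Gamma:|w(p)-w_0|>K\}|\le C\Big(\frac{E+P^2}{\sigma K}+\frac{P^6}{\sigma^2K^4}\Big).
\]
\end{lemma}
\begin{proof}
Fix a smooth cutoff $0\le\zeta(z)\le1$, equal to $1$ for $z\le d_0/2$ and to $0$ for $z\ge d_0$. Set
\[
\kappa=\int_0^{d_0}\frac{2\zeta}{\delta^2}\,dz,\qquad\bar w(p)=\frac1\kappa\int_0^{d_0}\frac{2\zeta}{\delta^2}\,w(p,z)\,dz .
\]
Then $c\sigma\le\kappa\le\sigma$ and $|\bar w(p)-w(p,0)|\le C\int_0^{d_0}(\ell/\delta)|\p_zw|\,dz$. Hence
\begin{equation}\label{trace}
\|\bar w-w\|^2_{L^2(\Gamma)}\le CE/\sigma .
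\end{equation}

Given a smooth tangent field $\xi$ on $\Gamma$, let $X$ be the field with components $(\zeta(z)\xi(p),0)$ in the coordinates $(p,z)$. It is tangent to the level sets of $d$, so $|X\cdot\nabla v|\le C|X|$ by Lemma \ref{l:steady}. We integrate $\rho b=\rho_*\nabla f+\rho_*\nabla w+g\nabla w$ against $X$. Since $X\cdot n=\p_nw=0$, integration by parts produces no boundary terms, and
\begin{align*}
\int\rho_*\nabla w\cdot X={}&\int g\,(\nabla\cdot X+X\cdot\nabla v)\\
&+\int\Big(\frac12|\nabla w|^2\,\nabla\cdot X-\sum_{i,k}\p_iX_k\,\p_iw\,\p_kw\Big)+\int\rho b\cdot X .
\end{align*}
On the left we substitute $\rho_*J=2\delta^{-2}+O(\delta^{-1})$. Integrating in $z$ first, we obtain
\begin{equation}\label{force}
\kappa\int_\Gamma\nabla_\Gamma\bar w\cdot\xi=\int_\Gamma\big(\Sigma:\nabla_\Gamma\xi+(F_1+F_2+F_3)\cdot\xi\big),
\end{equation}
where $\Sigma$ and the $F_i$ do not depend on $\xi$. The fields $\Sigma,F_1$ come from the first two integrals on the right, $F_2$ from the error $O(\delta^{-1})$, and $F_3$ from $\rho b$. By the Cauchy-Schwarz inequality in $z$,
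\[
|F_2|^2\le C\sigma\int_0^{d_0}|\nabla w|^2dz,\qquad|F_3|^2\le C(\sigma+\nu_+)\int_0^{d_0}\rho|b|^2dz .
\]
Using \eqref{column} and $PL\le\sigma$, we find, with norms on $\Gamma$,
\[
\|\Sigma\|_1+\|F_1\|_1\le C(E+P^2),\qquad\|F_2\|_2^2\le C\sigma E,\qquad\|F_3\|^2_{4/3}\le C\sigma P^3 .
\]

Let $w_0$ be the mean of $\bar w$. Take gradient fields $\xi$ in \eqref{force} and invert the Laplacian of the connected surface $\Gamma$. This gives
\[
\kappa(\bar w-w_0)=Q_0\Sigma+Q_{-1}(F_1+F_2+F_3),
\]
with fixed classical pseudodifferential operators of orders $0$ and $-1$. An operator of order $0$ maps $L^1$ to weak $L^1$. One of order $-1$ on a closed surface is bounded on $L^1$ and $L^2$, and maps $L^{4/3}$ to $L^4$ (see \cite[Chapters I and VI]{Stein}). Chebyshev's inequality and \eqref{trace} therefore bound the measure in the lemma by
\[
C\Big(\frac{E+P^2}{\sigma K}+\frac E{\sigma K^2}+\frac{P^6}{\sigma^2K^4}\Big).
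\]
The middle term can be dropped because $K\ge1$.
\end{proof}

Lemma \ref{l:equi} still allows deep potential wells on a small part of $\Gamma$. The next estimate, a weak Harnack inequality, shows that a deep well must be surrounded by a much wider shallow one. Define
\[
h=\max_\Gamma w-w\ \ \mbox{on}\ \Gamma,\qquad\Gamma_R(p)=\Gamma\cap B(p,R),\qquad\omega(R)=L\big(PR^{1/3}+P^{1/2}\big).
\]

\begin{lemma}\label{l:harnack}
For all $p\in\Gamma$ and $R>0$,
\[
\Big(\frac1{|\Gamma_R(p)|}\int_{\Gamma_R(p)}h^{3/2}\Big)^{2/3}\le C\Big(\inf_{\Gamma_R(p)}h+\omega(R)\Big).
\]
\end{lemma}
The proof is in appendix \ref{a:harnack}.

\subsection{The electrostatic energy}
Let $\hat w(p,z)=w(p,0)$ for $z<d_0$, and $\hat w=0$ elsewhere in $\Omega$. The inequalities of Hardy and Poincar\'e give
\begin{equation}\label{hardy}
\|(w-\hat w)/d\|_2\le CE^{1/2}.
\end{equation}

\begin{proposition}\label{p:energy}
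We always have $E\le CP^2L^2$. If $PL^{22}\le\sigma$, then $E\le CP^2$ and
\begin{equation}\label{refined}
E\le\int g(w-\hat w)+CP^2L^{-1/3}.
\end{equation}
\end{proposition}
\begin{proof}
Since $w$ has zero mean on $\Gamma$,
\begin{equation}\label{split}
E=\int gw=\int g(w-\hat w)+I,\qquad I=\int_\Gamma w(\nu_+-\nu_-).
\end{equation}
The first term is at most $CPE^{1/2}$, by \eqref{tail} and \eqref{hardy}. If $PL>\sigma$, then \eqref{column} and the trace inequality give $I\le CPLE^{1/2}$, so $E\le CP^2L^2$.

Assume now that $PL\le\sigma$. Let $K\ge1$ and $U=\{p\in\Gamma:|w-w_0|>K\}$, and suppose that
\begin{equation}\label{admissible}
\omega(|U|^{1/2})\le CK,\qquad P^4\le\sigma K^3 .
\end{equation}
If $|U|>|\Gamma|/2$, we replace $U$ by $\Gamma$, which at most doubles its area. We claim that
\begin{equation}\label{wells}
h\le CK\ \mbox{on}\ \Gamma\setminus U,\qquad\int_Uh^{3/2}\le CK^{3/2}|U| .
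\end{equation}
Recall that $\min h=0$ and that the oscillation of $h$ on $\Gamma\setminus U$ is at most $2K$. Thus \eqref{wells} is clear if $U$ is empty, and follows from Lemma \ref{l:harnack} if $U=\Gamma$.

Otherwise, apply Lemma \ref{l:harnack} to a disc centered at a zero of $h$, with area at least $2|U|$ and radius at most $C|U|^{1/2}$. It gives a point outside $U$ where $h\le CK$, hence the first bound. For the second, Vitali's lemma provides disjoint discs $\Gamma_{R_i}(p_i)\subset U$, with $R_i=\operatorname{dist}(p_i,\Gamma\setminus U)$, such that the discs $\Gamma_{5R_i}(p_i)$ cover $U$. We have $\sum R_i^2\le C|U|$, and each larger disc meets $\Gamma\setminus U$. By Lemma \ref{l:harnack}, the integral of $h^{3/2}$ over it is at most $CK^{3/2}R_i^2$. Summation proves \eqref{wells}.

The densities $\nu_\pm$ have equal mass, so $I=\int_\Gamma h(\nu_--\nu_+)\le\int_\Gamma h\nu_-$. Also $\|\nu_-\|_{L^3(\Gamma)}\le C\sigma^{2/3}m^{1/3}$. From \eqref{wells}, H\"older's inequality and Lemma \ref{l:equi} we obtain
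\begin{align}
I&\le CKm+C(Km)^{1/3}(\sigma K|U|)^{2/3}\nonumber\\
&\le CKPL+C(KPL)^{1/3}(E+P^2)^{2/3}.\label{I}
\end{align}

The choice $K=PL$ satisfies \eqref{admissible}. With it, \eqref{split}, \eqref{I} and Young's inequality give $E\le CP^2L^2$.

If $PL^{22}\le\sigma$, we next choose $K=P/L^2\ge1$. Then $P^4\le\sigma K^3$. Lemma \ref{l:equi} and the bound just proved give $|U|\le CPL^4/\sigma\le CL^{-18}$. Therefore
\[
\omega(|U|^{1/2})\le CPL^{-2}+LP^{1/2}\le CK,
\]
and \eqref{admissible} holds again. Now \eqref{I} gives $I\le CL^{-1/3}P^{2/3}(E+P^2)^{2/3}$. Inserted in \eqref{split}, this yields first $E\le CP^2$ and then \eqref{refined}.
\end{proof}

\subsection{Proof of Theorem \ref{t:bound}}
By \eqref{basic}, \eqref{entropy} and Proposition \ref{p:energy}, $\cF\le CP^2L^2$. Whenever $\cF$ exceeds a fixed constant, \eqref{ode} therefore gives
\[
\frac{d\cF}{dt}\le-c\,\frac{\cF^{3/2}}{\log^3\cF}.
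\]
Whatever its initial value, $\cF$ falls below a large level $a$ within the time $Ca^{-1/2}\log^3a$, and stays below it. Hence $\cF\le C+Ct^{-2}\log^6(2+1/t)$.

In particular, $\cF\le\sigma^2\log^{-44}\sigma$ after a time $t_1\le C\sigma^{-1}\log^{25}\sigma$. From then on $\cF\le CP^2$. This is immediate if $P>\sigma\log^{-22}\sigma$. Otherwise $PL^{22}\le\sigma$ and Proposition \ref{p:energy} applies. Thus $d\cF/dt\le-c\cF^{3/2}+C$ for $t\ge t_1$. As $t_\lambda\ge2t_1$ for large $\lambda$,
\begin{equation}\label{F}
\cF(t)\le C(1+t^{-2})\quad\mbox{for}\ t\ge t_\lambda .
\end{equation}

In appendix \ref{a:lower} we show that $\rho\ge c$ for $t\ge t_*(\Omega)$. Exponential decay follows from this in the usual way. Since $(f-1)\log f\ge f\log f-f+1$,
\[
\int|b|^2=\int|\nabla\log f|^2+2\int g\log f+E\ge2H,
\]
so $dH/dt\le-cH$ for $t\ge t_*$. This proves \eqref{b1} and \eqref{b2}.

Finally, \eqref{F} bounds $g$ in $L^2_{loc}$, and hence $w$ in $H^2_{loc}$, by a multiple of $1+1/t$. The pointwise estimate follows from \eqref{b2} and Agmon's inequality $\|w\|_\infty^2\le C\|w\|_{H^1}\|w\|_{H^2}$ on a smooth subdomain.\qed

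\section{The transient voltage and the mean first passage time}\label{s:mfpt}
We now prove Theorem \ref{t:law}. It suffices to show that every subsequence has a further subsequence along which the conclusions hold. We introduce the logarithmic time $s$ and set
\[
t=t_je^s,\qquad r_j(x,s)=t\rho(x,t),\qquad W_j(x,s)=tw(x,t).
\]
The PNP equations become
\begin{equation}\label{scaled}
\p_sr_j=r_j+\nabla\cdot(r_j\nabla W_j)+t\,\nabla\cdot(\nabla r_j-r_j\nabla v),\qquad-\Delta W_j=r_j-t\rho_* .
\end{equation}
For $s$ and $a$ in any bounded interval and $j$ large, \eqref{F} and \eqref{ode} give
\begin{equation}\label{bounds}
\|W_j(s)\|_{H^1}+\|d\,tg_+\|_2\le C,\qquad\int_a^{a+1}(tP)^3\,ds\le C,
\end{equation}
with $C$ independent of the interval.

\subsection{The limit equation}
On compact subsets of $\Omega$, the functions $t\rho_*$ and $t\nabla v$ tend to zero uniformly. Thus $r_j(s)$ is bounded in $L^2_{loc}$ and $W_j(s)$ in $H^2_{loc}$. By \eqref{scaled}, the functions $s\mapsto\int r_j\varphi$ are locally equi-Lipschitz for each $\varphi\in C_c^\infty(\Omega)$. After passing to a subsequence, there is a weakly continuous $r:\rR\to L^2_{loc}(\Omega)$ such that $r_j(s_j)\rightharpoonup r(s)$ whenever $s_j\to s$.

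By \eqref{spread}, there are $M_j\to\infty$ with $|\{t_j\rho_{0,j}<M_j\}|\to0$. Taking $t_0=t_j/M_j$ in \eqref{lower}, we find
\begin{equation}\label{one}
\|(1-r_j(s))_+\|_2\to0,\qquad\mbox{hence}\quad r\ge1 .
\end{equation}
We have $\|d\,r(s)\|_2\le C$, so $r(s)$ is bounded in $H^{-1}(\Omega)$ by Hardy's inequality. Let $W(s)\in H^1_0(\Omega)$ solve $-\Delta W=r$. Then $W\ge\tau$ and $\int rW=\int|\nabla W|^2$. The next lemma shows that the Neumann condition turns into a Dirichlet condition, and that no energy is left in the layer.

\begin{lemma}\label{l:strong}
Suppose that, along a subsequence, $s_j\to s$ and $tP\le M$ at $t=t_je^{s_j}$, with $M$ fixed. Then $W_j(s_j)\to W(s)$ in $H^1(\Omega)$ and $t^2H(t)\to\frac12\int|\nabla W(s)|^2$.
\end{lemma}
\begin{proof}
For large $j$ we have $t\ge t_{\lambda_j}$, and therefore $PL^{22}\le\sigma$. Let $W'$ be a weak $H^1$ limit point of $W_j(s_j)$. It satisfies $-\Delta W'=r(s)$. For $\eps>0$, Lemma \ref{l:equi} with $K=\eps/t$ gives
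\[
|\{p\in\Gamma:|W_j-tw_0|>\eps\}|\le C(M,\eps)\big((\sigma t)^{-1}+(\sigma t)^{-2}\big)\to0 .
\]
The traces converge in $L^2(\Gamma)$, so $W'$ is constant on $\Gamma$. Its mean there is zero, whence $W'=W(s)$.

Multiply \eqref{refined} by $t^2$. The last term tends to zero, because $P\le M/t$ and $t\to0$. The part of the integral over $\{d>\eta\}$ tends to $\int_{d>\eta}rW\le\int|\nabla W|^2$. The remaining part is at most $CM\eta^{1/2}+o(1)$, by \eqref{tail} and \eqref{hardy}. As $\eta$ is arbitrary, $\limsup\|\nabla W_j\|_2\le\|\nabla W\|_2$, so the convergence is strong. The statement about $H$ follows from \eqref{entropy}.
\end{proof}

By \eqref{bounds}, the part of a unit $s$-interval where $tP>M$ has measure at most $C/M^3$. Lemma \ref{l:strong} and dominated convergence thus give $W_j\to W$ in $L^2_{loc}(\rR;H^1(\Omega))$. We pass to the limit in \eqref{scaled} and obtain, in the sense of distributions in $\Omega\times\rR$,
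\begin{equation}\label{limit}
\p_sr=r+\nabla\cdot(r\nabla W),\qquad-\Delta W=r,\qquad W(s)\in H^1_0(\Omega).
\end{equation}
Since $\nabla W_j(s)$ is bounded in $L^6_{loc}$, the gradients converge strongly in $L^3_{loc}(\Omega\times\rR)$. In the same space $tg_+\rightharpoonup r$. Hence \eqref{basic} and \eqref{bounds} give
\begin{equation}\label{class}
\sup_{s\in\rR}\|d\,r(s)\|_2+\sup_{a\in\rR}\int_a^{a+1}\!\!\int\big(d^2r^3+r|\nabla W|^2\big)\,dx\,ds<\infty .
\end{equation}

\subsection{Solution of the limit equation}
Problem \eqref{limit} has no boundary condition for $r$, so charge could in principle enter from $\Gamma$. We exclude this by showing that \eqref{class} allows no flux of energy through the boundary.

\begin{proposition}\label{p:rigid}
A weakly continuous solution $r\ge1$ of \eqref{limit} that is defined for all $s\in\rR$ and satisfies \eqref{class} is $r\equiv1$, $W\equiv\tau$.
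\end{proposition}
\begin{proof}
We first prove that $\mathcal E(s)=\frac12\int|\nabla W|^2$ satisfies, in the sense of distributions,
\begin{equation}\label{identity}
\frac{d\mathcal E}{ds}=-\int(r-1)|\nabla W|^2 .
\end{equation}
Let $0\le\chi\le1$ be smooth, with $\chi=0$ for $d\le\eps$, $\chi=1$ for $d\ge2\eps$, and $|\nabla\chi|\le C/\eps$. Let $W^\eps\in H_0^1$ solve $-\Delta W^\eps=\chi r$. By Hardy's inequality, $W^\eps(s)\to W(s)$ in $H^1_0$ as $\eps\to0$, boundedly in $s$. Since $r\nabla W\in L^2_{loc}(\Omega\times\rR)$, we have $\p_s(\chi r)\in L^2_{loc}(\rR;H^{-1})$. Therefore
\begin{equation}\label{cut}
\frac d{ds}\,\frac12\int|\nabla W^\eps|^2=\int|\nabla W^\eps|^2-\int\chi r\,\nabla W\cdot\nabla W^\eps-\int rW^\eps\,\nabla W\cdot\nabla\chi .
\end{equation}
Put $\Lambda^3=\int d^2r^3$ and $\Lambda_\eps^3=\int_{d<2\eps}d^2r^3$, so that $\Lambda_\eps\to0$ in $L^3_{loc}(\rR)$. The $W^{2,3}$ and $W^{1,3}$ estimates for the Dirichlet problem, with Hardy's inequality in $W_0^{1,3/2}$, give
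\begin{align*}
\|\nabla^2W^\eps\|_3&\le C\|r\|_{L^3(d>\eps)}\le C\eps^{-2/3}\Lambda,\\
\|\nabla(W-W^\eps)\|_3&\le C\|d(1-\chi)r\|_3\le C\eps^{1/3}\Lambda_\eps .
\end{align*}
The powers of $\eps$ cancel in H\"older's inequality:
\begin{equation}\label{cancel}
\int_{d>\eps}r|\nabla(W-W^\eps)|^2\le C\Lambda\Lambda_\eps^2 .
\end{equation}
Thus the second integral on the right of \eqref{cut} tends to $\int r|\nabla W|^2$ in $L^1_{loc}(\rR)$.

In the strip $\eps<z<2\eps$, Taylor's formula gives
\[
|W^\eps/z-\p_zW^\eps|\le\int_0^{2\eps}|\p_z^2W^\eps|\,dz .
\]
The $L^3$ norm of the right side over the strip is at most $C\eps\|\nabla^2W^\eps\|_3\le C\eps^{1/3}\Lambda$. Together with \eqref{cancel}, this yields
\[
\int r|W^\eps\nabla\chi|^2\le C\int r|\nabla W|^2+C\Lambda^3 .
\]
On the other hand, $\int_{d<2\eps}r|\nabla W|^2\to0$ in $L^1_{loc}(\rR)$. By the Cauchy-Schwarz inequality, the last integral in \eqref{cut} tends to zero in $L^1_{loc}(\rR)$. This proves \eqref{identity}.

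Outside a null set of times, $\mathcal E$ is therefore bounded and nonincreasing, and the right side of \eqref{identity} is integrable on $\rR$. Using \eqref{class}, we choose $s_k\to-\infty$ outside this null set such that
\[
\Lambda(s_k)\ \mbox{is bounded},\qquad\int(r(s_k)-1)|\nabla W(s_k)|^2\to0 .
\]
Along a subsequence, $r(s_k)\rightharpoonup r_\infty\ge1$ in $L^3_{loc}$. Since $\|d\,r\|_{L^2(d<\eta)}\le C\eta^{1/2}\Lambda$, the convergence is strong in $H^{-1}$. Hence $W(s_k)\to W_\infty$ in $H^1_0$ and, by interior regularity, in $W^{1,3}_{loc}$. It follows that
\[
(r_\infty-1)|\nabla W_\infty|^2=0\quad\mbox{almost everywhere}.
\]
The Hessian of $W_\infty\in W^{2,3}_{loc}$ vanishes almost everywhere on $\{\nabla W_\infty=0\}$. Because $-\Delta W_\infty\ge1$, this set is null. Thus $r_\infty=1$ and $\mathcal E(s_k)\to\cT/2$.

By monotonicity, for almost every $s$,
\[
\int\tau=\cT\ge2\mathcal E(s)=\int rW\ge\int r\tau .
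\]
As $r\ge1$, this forces $r(s)=1$. Weak continuity extends the equality to every $s$.
\end{proof}

\subsection{Proof of Theorem \ref{t:law}}
We now know that $r\equiv1$ and $W\equiv\tau$, and it remains to prove convergence at the particular time $s=0$. Given $0<\eta<1$, \eqref{bounds} provides $s_j\in[-\eta,0]$ at which $tP\le C\eta^{-1/3}$. By Lemma \ref{l:strong}, $t^2H\to\cT/2$ at these times. Since $H$ decreases, $\limsup t_j^2H(t_j)\le e^{2\eta}\cT/2$. Letting $\eta\to0$, we get
\begin{equation}\label{limsup}
\limsup\int|\nabla W_j(0)|^2\le\limsup2t_j^2H(t_j)\le\cT .
\end{equation}
For $\varphi\in C_c^\infty(\Omega)$, we have $\int\nabla W_j(0)\cdot\nabla\varphi=\int t_jg\varphi\to\int\varphi$. By density the limit holds also for $\varphi=\tau$, so $\int\nabla W_j(0)\cdot\nabla\tau\to\cT$. With \eqref{limsup} this gives $\|\nabla(W_j(0)-\tau)\|_2\to0$ and $t_j^2H(t_j)\to\cT/2$.

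Both functions have zero mean on $\Gamma$, so $W_j(0)\to\tau$ in $H^1$. The bound in $H^2_{loc}$ makes the convergence locally uniform. Finally, $r_j(0)\rightharpoonup1$ and \eqref{one} imply $r_j(0)\to1$ in $L^1_{loc}$.\qed

\section{Physical implications for the voltage in a spine head}\label{s:phys}
Under the assumptions of Corollary \ref{c:law}, the voltage drop in dimensional variables is asymptotic to
\[
\frac{k_BT}{q}\left(\frac{\bar\tau(x)}{t}+2\log\lambda\right),\qquad D\Delta\bar\tau=-1,\quad\bar\tau|_\Gamma=0 .
\]
The two terms are equal at $t=\bar\tau(x)/(2\log\lambda)$. Well before this time the drop is set by the geometry, and well after it by the total charge. At the center of a ball of radius $R$, $\bar\tau=R^2/(6D)$. By Talenti's theorem \cite{Talenti}, the maximum of $\bar\tau$ in any domain is at most its maximum in the ball of the same volume. We conclude that among heads of a given volume, the spherical one has the largest peak transient term.

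\subsubsection*{The range of times}
For a fixed profile $\theta$ we have $H(0)\le C(\theta)\lambda^2$. Indeed, $\|g\|_{(H^1)^*}\le C(\theta)\lambda$ by Lemma \ref{l:steady} and the trace inequality, and the entropy is at most $m+Y$. Hence $tw\to0$ in $H^1$ when $\lambda t\to0$. The lower limit on $t$ in Theorem \ref{t:law} is thus optimal up to the logarithmic factor. That theorem also shows that the power $t^{-2}$ in \eqref{b2} cannot be improved.

\subsubsection*{An initially empty region}
Assumption \eqref{spread} allows almost all the charge to be injected near one point, provided there is a background density much larger than $1/t_j$. It cannot be removed. Let $\Omega$ be a ball centered at the origin, and let $\theta$ be radial and vanish for $|x|<a$. The solution is radial and $u$ decreases with $|x|$. For $\psi_k=(a^2-|x|^2)_+^{2k}$, $k=1,2$, it follows that
\[
\frac d{dt}\int\rho\psi_k\le\int\rho\,\Delta\psi_k .
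\]
Since $\Delta\psi_1\le C$ and $\Delta\psi_2\le C\psi_1$, we get $\int\rho\psi_2\le C\lambda t^2$. At $t=\lambda^{-1/2}$, therefore, $t\rho\to0$ locally in $L^1$ in the region $|x|<a$. So $\Delta(tw)\to0$ there, and $tw$ does not converge to $\tau$.

\section{Discussion and conclusion}
The proof gives a simple picture of the relaxation. Soon after the injection, almost all ions lie in a layer at the membrane. The layer conducts, so the membrane behaves as an equipotential absorbing electrode, although it is modeled as an impermeable dielectric. When the initial charge fills the domain, the remaining ions have the uniform density $1/t$. Poisson's equation then coincides with the equation for the MFPT.

Our results are asymptotic and concern one species in a closed smooth domain. The constants are not explicit, and we have not tried to optimize the powers of $\log\lambda$. We expect, but have not proved, that \eqref{law} holds as soon as $\lambda t\to\infty$. For initial data with empty regions, Theorem \ref{t:bound} gives an upper bound but does not identify the limiting profile. The transient in a head that discharges through a neck also remains open.

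\section{Appendix}
We prove here Lemmas \ref{l:steady} and \ref{l:harnack}, and the lower bound on the density used in Theorem \ref{t:bound}.

\subsection{The steady boundary layer}\label{a:steady}
For $\psi=a(\tau+\beta\ell)$, the function $\tilde v=\log(2/\psi^2)$ satisfies
\[
\Delta\tilde v=a^2\big(|\nabla\tau|^2+\tau+\beta\ell\big)e^{\tilde v},\qquad\p_n\tilde v=\sigma|\nabla\tau|/\beta .
\]
By Hopf's lemma, $|\nabla\tau|^2+\tau\ge c$. Thus $\tilde v$ is a subsolution of \eqref{steady} for large $a$ and $\beta=\max_\Gamma|\nabla\tau|$, and a supersolution for small $a$ and $\beta=\min_\Gamma|\nabla\tau|$. The solution exists, is unique by the maximum principle, and lies between the two. Consequently $y=v-\log(2/\delta^2)$ is bounded uniformly in $\lambda$.

A direct computation now gives
\[
-\Delta y+\frac{\alpha(x)}{\delta^2}\,y=O(1/\delta),\qquad\p_ny=0,
\]
where $\alpha=2(e^y-1)/y$ satisfies $0<\alpha_0\le\alpha\le C$. Choose $\gamma>0$ with $\gamma(1+\gamma)\le\alpha_0/2$, and set $B=\delta+\gamma^{-1}\ell^{1+\gamma}\delta^{-\gamma}$. Then $\delta\le B\le C\delta$ and $\p_nB=0$. In a sufficiently thin fixed collar,
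\[
-\Delta B+\frac{\alpha}{\delta^2}B\ge\frac{\alpha_0}{2\delta}-C\ge\frac{\alpha_0}{4\delta}.
\]
Comparison with $\pm CB$ gives $|y|\le C\delta$ in this collar, and outside it the bound is trivial. Thus $|\Delta y|\le C/\delta$. The interior and Neumann gradient estimates on balls of radius $c\delta$ give $|\nabla y|\le C$. Finally, near $\Gamma$ we have $|\nabla v|\le2/\delta+C$ and $\rho_*\ge2/\delta^2-C/\delta$, which implies $|\nabla v|^2\le3\rho_*+C$.

\subsection{The weak Harnack inequality on the boundary}\label{a:harnack}
We first show that, for all $x\in\overline\Omega$ and $R>0$,
\begin{equation}\label{kato}
\int_{\Omega\cap B(x,R)}\frac{g_+(x')}{|x-x'|}\,dx'\le C\omega(R).
\end{equation}
We may assume $R\le\operatorname{diam}\Omega$. On each parallel surface $\{d=z\}$, $z<d_0$, the integral of $|x-x'|^{-3/2}$ over $B(x,R)$ is at most $CR^{1/2}$. By H\"older's inequality and \eqref{basic}, the region $d>P^{-2}$ contributes at most
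\[
CP\Big(\int_{B(x,R)\cap\{d>P^{-2}\}}\frac{dx'}{d\,|x-x'|^{3/2}}\Big)^{2/3}\le CPL^{2/3}R^{1/3}.
\]
The integral of $|x-x'|^{-2}$ over the same surface is at most $C+C\big|\log|z-\operatorname{dist}(x,\Gamma)|\big|$. So the region $d<P^{-2}$ contributes at most $C\|g_+\|_2(P^{-2}L)^{1/2}\le C(PL)^{1/2}$. This proves \eqref{kato}.

The Dirichlet Green function of $\Omega$ is at most $C\min\{|x-x'|^{-1},d(x)|x-x'|^{-2}\}$ \cite{GW}. Since $-\Delta w\le g_+$, the maximum principle and \eqref{kato} on dyadic annuli give
\begin{equation}\label{above}
w(x)-\max_\Gamma w\le C\sum_{k\ge0}2^{-k}\omega(2^kd(x))\le C\omega(d(x)).
\end{equation}

Let $R\le R_1$, where $R_1(\Omega)$ is small. Flatten $\Gamma$ near $p$, so that the image of $\Gamma_R(p)$ lies in a ball $B_1$ of radius $CR$ centered at the image of $p$. Let $B_2$ and $B_4$ be the concentric balls two and four times larger. By \eqref{above},
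\[
\tilde h=\max_\Gamma w-w+C\omega(R)
\]
is nonnegative in the half of $B_4$ that corresponds to $\Omega$. Because $\p_nw=0$, its even reflection solves $\mathcal A\tilde h=\tilde g_--\tilde g_+$ weakly in $B_4$. Here $\mathcal A$ is a symmetric uniformly elliptic operator in divergence form, and $\tilde g_\pm$ are the reflections of $g_\pm$ multiplied by the Jacobian.

The Dirichlet Green function $G$ of $\mathcal A$ in $B_4$ satisfies $G\le C|x-x'|^{-1}$, and $G\ge c/R$ on $B_2\times B_2$ \cite{GW}. We can write
\[
\tilde h+G\tilde g_+=h_1+G(\tilde g_-1_{B_2}),
\]
where $h_1\ge0$ and $\mathcal Ah_1=0$ in $B_2$. By \eqref{kato}, at some point of $B_1$ the left side is at most $a=\inf_{\Gamma_R(p)}h+C\omega(R)$. Harnack's inequality \cite[Theorem 8.20]{GT} and the lower bound on $G$ give
\[
\sup_{B_1}h_1\le Ca,\qquad\int_{B_2}\tilde g_-\le CRa .
\]
The average of $|x-x'|^{-3/2}$ over the flat disc in $B_1$ is at most $CR^{-3/2}$, for every $x'$. Minkowski's inequality now gives Lemma \ref{l:harnack} for $R\le R_1$.

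For $R>R_1$, we apply this case along finite chains of overlapping discs of radius $R_1$ that cover the connected surface $\Gamma$, starting at a zero of $h$. This gives $\|h\|_{L^{3/2}(\Gamma)}\le C\omega(R_1)$, which completes the proof.

\subsection{A lower bound on the density at later times}\label{a:lower}
We use De Giorgi's iteration. For $0<k\le1$, take $\Phi=y^2/2$ with $y=(k-\rho)_+$ in \eqref{convex}. Then $y^2/2\le\Psi\le ky$, so for $\sigma\ge1$,
\begin{equation}\label{dg}
\frac12\frac d{dt}\|y\|_2^2+c\|y\|_{H^1}^2\le k^2\int y .
\end{equation}
Since $y\le k$ initially, $\|y(t)\|_2\le Ck(e^{-ct}+k)$. Fix $\bar t\ge3$ and define
\[
k_i=\frac k2(1+2^{-i}),\qquad y_i=\frac{(k_i-\rho)_+}{k},\qquad I_i=[\bar t-1-2^{-i},\bar t\,],
\]
and $a_i=\int_{I_i}\|y_i\|_2^2\,dt$. Where $y_{i+1}>0$, we have $y_i\ge2^{-i-2}$. Inequality \eqref{dg} at the level $k_{i+1}$, with a cutoff in time, therefore gives
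\[
\sup_{I_{i+1}}\|y_{i+1}\|_2^2+\int_{I_{i+1}}\|y_{i+1}\|^2_{H^1}\,dt\le C2^ia_i .
\]
The left side controls the square of the $L^{10/3}(\Omega\times I_{i+1})$ norm of $y_{i+1}$. The subset of $\Omega\times I_{i+1}$ where $y_{i+1}>0$ has measure at most $C4^ia_i$. By H\"older's inequality, $a_{i+1}\le C4^ia_i^{7/5}$, so $a_i\to0$ if $a_0$ is below a constant depending only on $\Omega$. Since $a_0\le C(e^{-c\bar t}+k)^2$, this holds for a small $k=k(\Omega)$ and all $\bar t\ge t_*(\Omega)$. We conclude that $\rho\ge k/2$ for $t\ge t_*$.

\begin{thebibliography}{99}
\bibitem{HY} D. Holcman and R. Yuste, The new nanophysiology: regulation of ionic flow in neuronal subcompartments, {\em Nat. Rev. Neurosci.} 16 (2015), 685.
\bibitem{SCH} Z. Schuss, J. Cartailler and D. Holcman, Poisson-Nernst-Planck equations in a ball, arXiv:1505.02173.
\bibitem{CSH1} J. Cartailler, Z. Schuss and D. Holcman, Analysis of the Poisson-Nernst-Planck equation in a ball for modeling the voltage-current relation in neurobiological microdomains, {\em Physica D} 339 (2017), 39.
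\bibitem{CSH2} J. Cartailler, Z. Schuss and D. Holcman, Electrostatics of non-neutral biological microdomains, {\em Sci. Rep.} 7 (2017), 11269.
\bibitem{CH1} J. Cartailler and D. Holcman, Voltage laws for three-dimensional microdomains with cusp-shaped funnels derived from Poisson-Nernst-Planck equations, arXiv:1710.02423.
\bibitem{PBH} F. Paquin-Lefebvre, A. Barea Moreno and D. Holcman, Voltage laws in nanodomains revealed by asymptotics and simulations of electro-diffusion equations, arXiv:2412.20570.
\bibitem{CH2} J. Cartailler and D. Holcman, Electrical transient laws in neuronal microdomains based on electro-diffusion, arXiv:1803.03940.
\bibitem{BHN} P. Biler, W. Hebisch and T. Nadzieja, The Debye system: existence and large time behavior of solutions, {\em Nonlinear Anal.} 23 (1994), 1189.
\bibitem{BD} P. Biler and J. Dolbeault, Long time behavior of solutions to Nernst-Planck and Debye-H\"uckel drift-diffusion systems, {\em Ann. Henri Poincar\'e} 1 (2000), 461.
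\bibitem{HL} C.-Y. Hsieh and T.-C. Lin, Exponential decay estimates for the stability of boundary layer solutions to Poisson-Nernst-Planck systems: one spatial dimension case, arXiv:1506.08211.
\bibitem{Two} Two spectral scales of the charge-conserving Poisson-Boltzmann linearization at an electroneutral boundary-layer equilibrium: PNP stability and non-neutral perturbations, arXiv:2612.39592.
\bibitem{LZ} F. Lin and P. Zhang, On the hydrodynamic limit of Ginzburg-Landau vortices, {\em Discrete Contin. Dyn. Syst.} 6 (2000), 121.
\bibitem{BLL} A. L. Bertozzi, T. Laurent and F. L\'eger, Aggregation and spreading via the Newtonian potential: the dynamics of patch solutions, {\em Math. Models Methods Appl. Sci.} 22 (2012), 1140005.
\bibitem{SV} S. Serfaty and J. L. V\'azquez, A mean field equation as limit of nonlinear diffusions with fractional Laplacian operators, {\em Calc. Var. Partial Differential Equations} 49 (2014), 1091.
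\bibitem{AS} L. Ambrosio and S. Serfaty, A gradient flow approach to an evolution problem arising in superconductivity, {\em Comm. Pure Appl. Math.} 61 (2008), 1495.
\bibitem{CCCF} L. Chizat, M. Colombo, R. Colombo and X. Fern\'andez-Real, Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies, arXiv:2603.01977.
\bibitem{Serfaty} S. Serfaty, Mean field limit for Coulomb-type flows (appendix with M. Duerinckx), {\em Duke Math. J.} 169 (2020), 2887.
\bibitem{Stein} E. M. Stein, {\em Harmonic Analysis}, Princeton University Press, 1993.
\bibitem{Talenti} G. Talenti, Elliptic equations and rearrangements, {\em Ann. Scuola Norm. Sup. Pisa} 3 (1976), 697.
\bibitem{GW} M. Gr\"uter and K.-O. Widman, The Green function for uniformly elliptic equations, {\em Manuscripta Math.} 37 (1982), 303.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, {\em Elliptic Partial Differential Equations of Second Order}, Springer, 2001.
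\end{thebibliography}
\end{document}
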